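# Belief Propagation with Memory and Blossom Relaxations for Weighted Matching in General Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Max-product belief propagation finds a maximum weight matching exactly when the basic linear programming (LP) relaxation has no fractional optima. The LP is repaired by adding Edmonds' blossom inequalities. We show that max-product is repaired by adding memory, that is, by indexing its messages by sets of at most $k$ nodes. The resulting algorithm never gives a wrong estimate. With $k=4D+4$ it succeeds whenever *some* family of blossom inequalities of depth $D$ removes the fractional optima. The blossoms may overlap, nest and be arbitrarily large, and the algorithm is not told what they are. For integer weights, memory of order $\log n$ plus the integrality gap solves every instance with a unique optimal matching, and the logarithm is necessary. No LP of subexponential size is tight on all the instances that memory eight solves. For small blossoms we also give a node-to-node protocol with the convergence time of ordinary max-product.**

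***Index Terms*—Belief propagation, blossom inequalities, extended formulations, linear programming, matching, message passing.**

## I. Introduction

Weighted matching is one of the few problems on which loopy belief propagation is understood exactly. Sanghavi, Malioutov and Willsky [1] proved that max-product finds the optimal matching when the basic LP relaxation has no fractional optima, and that it fails otherwise. A single triangle can therefore defeat it. It can fail even when the relaxation is tight and the optimal matching is unique.

On the LP side the remedy is classical: one adds blossom inequalities [2]. This paper asks what the corresponding remedy is for message passing, and whether the equivalence with LP survives it. Adding a factor for each blossom puts some variables in three or more factors, and the alternating path argument of [1] then breaks down. The known way around this requires a prescribed list of edge-disjoint odd cycles [3].

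We instead let each message remember up to $k$ nodes, and call the resulting algorithm $\mathsf{MP}(k)$. Its update rule does not refer to odd sets or dual variables. For graphs with $n$ nodes we prove the following.

- If some family of blossom inequalities of depth $D$ leaves no fractional optima, then $\mathsf{MP}(4D+4)$ finds the optimal matching, with essentially the iteration bound of [1] (Theorem 1). The family of *all* blossoms with at most $2D+1$ nodes has depth at most $D$. So does any family of arbitrarily large blossoms nested $D$ deep.
- On every instance and at every time, each estimate of $\mathsf{MP}(k)$ is either undecided or correct (Theorem 2).
- For integer weights with additive integrality gap $\Gamma$, memory $O(\min\{\Gamma,w_{\max}\}+\log n)$ suffices whenever the optimal *matching* is unique (Theorem 3). Memory of order $\log n$ is necessary even when $\Gamma=0$ (Theorem 4). Thus the distinction stressed in [1], between a tight LP with a unique integral optimum and an LP with a unique optimum, costs exactly $\Theta(\log n)$ nodes of memory.
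- The equivalence with LP does not survive. Any LP that is tight on all the instances solved by $\mathsf{MP}(8)$ has $2^{\Omega(n)}$ inequalities (Theorem 5).

For blossoms of bounded size it is enough to remember the last few nodes that a message has visited. This gives a distributed protocol with $O(n)$ messages on graphs of bounded degree (Theorem 6). For triangles the protocol is exactly equivalent to the strengthened LP (Theorem 7), and for larger blossoms it is strictly stronger.

These results concern the power of message passing. We do not claim a faster sequential matching algorithm.

Section II reviews earlier work. Section III introduces the relaxations and Section IV the algorithm. Section V contains the main results and Section VI the distributed protocol. The lemmas not proved in the text are proved in the Appendix.

## II. Related Work

Max-product for bipartite matching was analyzed by Bayati, Shah and Sharma [4], and for general graphs in [1] and [5]. Even and Halabi [6] extended the converse of [1] to packing and covering problems. Park and Shin [7] gave a general sufficient condition for convergence, which requires each variable to lie in at most two factors.

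The closest work is that of Ahn, Chertkov, Gelfand, Park and Shin [3]. Given edge-disjoint odd cycles, they transform the graph so that max-product converges when the LP with those cycle inequalities has a unique, integral optimum. Such a family has depth one in our sense. Blossom-BP [8] solves minimum weight perfect matching by a sequence of max-product runs, contracting and expanding blossoms between the runs. It is related to the cutting-plane method of [9]. Recently, [10] showed how to compile a Boolean matching algorithm into a polynomial-size circuit for the optimal value on real inputs. Our subject is a fixed recursion on the given graph.

Several of our tools have earlier sources. Recursions on self-avoiding walks go back to Godsil [11] and Weitz [12]. Messages on sets of nodes appear in generalized belief propagation [13] and in corrections to the cavity method [14]. The reading of the matching recursion as a game is due to Wästlund [15]. Our bounded-memory game resembles the pebble games for resolution width [16], except that our prover also changes the hidden solution. We use Kotzig's theorem on unique perfect matchings [17], the LP lower bounds of [18], [19], and the triangle-free 2-matching polytope of [20].

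## III. Weighted Matching and its Blossom Relaxations

Let $G=(V,E)$ be a simple graph with $n$ nodes, at least one edge, and weights $0\le w_e\le w_{\max}$. We write $N(i)$ for the neighbors of $i$, $\delta(S)$ for the edges leaving $S$, $E[S]$ for the edges inside $S$, and $x(F)=\sum_{e\in F}x_e$. The maximum weight of a matching is $\mu$.

A *blossom* is a subgraph $H$ with an odd number, at least three, of nodes. An odd set of nodes is identified with the subgraph it induces. For a family $\mathcal B$ of blossoms, consider

$$
\begin{aligned}
\mathsf{LP}(\mathcal B):\quad \max\ w\cdot x\quad\text{s.t.}\quad & x\ge0,\qquad x(\delta(i))\le1\ \text{ for } i\in V,\\
& x(E(H))\le (|V(H)|-1)/2\ \text{ for } H\in\mathcal B .
\end{aligned}
$$

The basic relaxation is $\mathsf{LP}(\emptyset)$, and we write its value as $\mu+\Gamma$. With all odd sets, the feasible region is the convex hull of the matchings [2].

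*Definition:* The family $\mathcal B$ has *depth at most $D$* if there are integers $s,d\ge0$ with $s+d\le D$ such that each edge lies in at most $d$ members of $\mathcal B$ that have more than $2s+1$ nodes.

Suppose that $\mathsf{LP}(\mathcal B)$ has no fractional optima. Its optimum $x^*$ is then unique and is the indicator of a matching $M^*$. As in [1], put

$$
c=\inf_{x\ne x^*}\frac{w\cdot(x^*-x)}{\|x^*-x\|_1},\tag{1}
$$

where $x$ ranges over the feasible points. Then $0<c\le w_{\max}$.

A member $H$ of $\mathcal B$ is *tight* if $x^*$ meets its inequality with equality. Exactly one node of a tight $H$ is not covered by $M^*\cap E(H)$. This node is the *base* of $H$.

An *alternating walk* uses edges in and outside $M^*$ in turn, and may repeat nodes and edges. A closed alternating walk is read cyclically and has no ends. Let $|W|$ be the number of edges of $W$. Let $\Delta(W)$ be the weight of its edges in $M^*$ minus the weight of its other edges. Both are counted with multiplicity. We call $W$

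- *proper* if, at each end, either the last edge is in $M^*$ or the last node is unmatched in $M^*$;
- *clean* if there is no tight $H$ for which a nonempty subwalk of $W$ runs inside $E(H)$ from the base of $H$ back to that base.

*Lemma 1:* A proper, clean alternating walk satisfies $\Delta(W)\ge c|W|$.

The purpose of memory will be to keep walks clean.

## IV. Max-Product with Memory

The simplified form of max-product in [1] is

$$
a^{t+1}_{i\to j}=\max_{l\in N(i)-j}\,(w_{il}-a^t_{l\to i})_+ ,\tag{2}
$$

where $y_+=\max(y,0)$. A message estimates the cost of deleting one node. We estimate the cost of deleting several nodes together.

For $X\subseteq V$, let $g(X)$ be $\mu$ minus the maximum weight of a matching in $G-X$. Then $g\ge0$, and

$$
\begin{aligned}
g(X)&\ge g(X-i) && (i\in X),\\
g(X)&\ge w_{ij}+g(X-i-j) && (ij\in E[X]),\\
g(X)&=\min\Big\{g(X+j),\ \min_{l\in N(j)\setminus X}\big[g(X+j+l)-w_{jl}\big]\Big\} && (j\notin X).
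\end{aligned}\tag{3}
$$

The first two lines hold because a matching of $G-X$ can be kept as it is, or extended by $ij$. The third lists the possibilities at node $j$. The algorithm iterates these relations on small sets.

**Algorithm $\mathsf{MP}(k)$, for $k\ge2$**

- **(INIT)** Set $a^0(X)=0$ for every $X\subseteq V$ with $|X|\le k$.
- **(ITER)** Let $a^{t+1}(X)$ be the largest of $0$ and the following numbers.
  - *Drop* $i\in X$: $\ a^t(X-i)$.
  - *Join* $ij\in E[X]$: $\ w_{ij}+a^t(X-i-j)$.
  - *Ask* $j\notin X$, if $|X|\le k-2$: $\ \min\big\{a^t(X+j),\ \min_{l\in N(j)\setminus X}[a^t(X+j+l)-w_{jl}]\big\}$.
- **(ESTIM)** Set $\hat x^t_{ij}=0$ if $a^t(\{i,j\})>w_{ij}$. A remaining edge gets the estimate $1$ if it has an endpoint $i$ such that $a^t(\{i\})>0$ and all other edges at $i$ have estimate $0$. Every other edge gets the estimate "?".

An edge is *decided* when its estimate is $0$ or $1$. There are $O(n^k)$ messages.

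To see the relation with (2), start from $X=\{i\}$, ask a neighbor $j$, and then join $ij$. For $k\ge3$ this gives

$$
a^{t+2}(\{i\})\ \ge\ w_{ij}-\max_{l\in N(j)-i}\big(w_{jl}-a^t(\{l\})\big)_+ ,
$$

which has the form of two rounds of (2). With more memory the algorithm can postpone the join. Until the join is made, the recursion cannot return to $i$ or $j$.

*Example 1:* Take a triangle with $w_{uv}=3$ and $w_{ur}=w_{vr}=2$. The basic LP has the optimum $(\frac12,\frac12,\frac12)$, so ordinary max-product fails. In $\mathsf{MP}(4)$ we have $a^1(\{u,v,r\})=3$. Asking $v$ then gives $a^2(\{u,r\})\ge3$ and $a^2(\{u\})\ge1$. By symmetry $a^2(\{v,r\})\ge3$, so all edges are decided at time 2. ■

## V. Main Results

*Theorem 1:* Suppose that $\mathsf{LP}(\mathcal B)$ has no fractional optima, for some family $\mathcal B$ of depth at most $D$. If $k\ge4D+4$, then the estimate $\hat x^t$ of $\mathsf{MP}(k)$ is the maximum weight matching for all $t\ge 2w_{\max}/c+6$, with $c$ as in (1).

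The family $\mathcal B$ is not an input. One run of the algorithm competes with all families of depth $D$ at once.

*Theorem 2:* For all $G$, $w$, $k$ and $t$, an edge with estimate $1$ lies in every maximum weight matching, and an edge with estimate $0$ lies in none. A decided edge stays decided.

The next result makes no assumption about blossoms.

*Theorem 3:* Suppose that the maximum weight matching is unique, and that either the weights are integers or $\Gamma=0$. Then $\mathsf{MP}(k)$ decides every edge after finitely many iterations, provided

$$
k\ \ge\ 4\min\{2\Gamma,\,w_{\max}\}+4\log_2 n+4 .\tag{4}
$$

*Corollary 1:* Suppose that the weights are integers or $\Gamma=0$, and that $k$ satisfies (4). Then $\mathsf{MP}(k)$ decides every edge if and only if the maximum weight matching is unique.

The corollary follows from Theorems 2 and 3. For integer weights the messages are nondecreasing integers bounded by $kw_{\max}$, so the total work is at most $w_{\max}n^{O(k)}$.

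*Theorem 4:* For infinitely many $n$ there is a graph with unit weights, $\Gamma=0$ and a unique maximum weight matching, on which $\mathsf{MP}(k)$ never decides any edge if $k\le\log_2(n+2)$.

*Remark:* By Lemma 5 below, these graphs satisfy the hypothesis of Theorem 1 with $D\le\log_2n$. So the memory in Theorem 1 is optimal up to a constant factor. The same is true of Theorem 3 when $\min\{\Gamma,w_{\max}\}=O(\log n)$. We do not know whether the first term of (4) is needed outside this range.

*Theorem 5:* For even $n$ there is a set of integer weight vectors on the complete graph $K_n$, with entries at most $n^2+1$, that has the following properties.

1) On each of them, $\mathsf{MP}(8)$ decides every edge within $4n^2+10$ iterations.
2) Let $Q\subseteq\mathbb R^E$ be a linear projection of a polyhedron. If $Q$ contains all matchings and $\max_{x\in Q}w\cdot x=\mu$ for each of these weight vectors, then the polyhedron has $2^{\Omega(n)}$ facets.

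### A. The Computation Tree as a Game

A *prover* and an *opponent* play on sets $X$ with $|X|\le k$. The prover may stop at any time, or make one of three moves.

- He may drop a node of $X$, scoring $0$.
- He may join an edge $ij\in E[X]$. This removes $i$ and $j$ from $X$ and scores $w_{ij}$.
- If $|X|\le k-2$, he may ask a node $j\notin X$, which adds $j$ to $X$. The opponent may then name a node $l\in N(j)\setminus X$. This adds $l$ to $X$ and scores $-w_{jl}$.

*Lemma 2:* The message $a^t(X)$ is the largest total score that the prover can guarantee from $X$ in at most $t$ moves.

Indeed, (ITER) is backward induction for this game.

### B. Proof of Theorem 2

By (3) and induction, $a^t\le g$ for all $t$. If $ij$ lies in a maximum weight matching, then $g(\{i,j\})=w_{ij}$, so its estimate is never $0$.

If $a^t(\{i\})>0$, then $g(\{i\})>0$, so every maximum weight matching covers $i$. When all edges at $i$ but one have estimate $0$, every such matching uses the remaining edge.

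Finally, $a^t$ is nondecreasing in $t$ by Lemma 2, so decisions persist. ■

### C. Proof of Theorem 1

We must show that $a^t(\{u,v\})>w_{uv}$ for each edge $uv\notin M^*$, and that $a^t(\{u\})>0$ for each matched node $u$. We call these the *edge test* and the *node test*. In both, the prover follows $M^*$ and remembers just enough bases to keep the resulting walk clean.

A *unit* is the pair of endpoints of an edge of $M^*$, or a single unmatched node. The units partition $V$. The prover maintains an alternating walk $W$, each end of which is *live* or *dead*. The nodes at live ends are *heads*. The position $X$ is always the disjoint union of the heads and some units, which we call *held*.

In the edge test, $W$ starts as the edge $uv$ with both ends live. In the node test, it starts as the node $u$ with one live end. No unit is held initially.

A *step* processes a head $h$. In the edge test, the prover uses the end that grew from $v$ for as long as that end is live. There are three cases.

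1) If $h$ is unmatched, its end dies and $\{h\}$ becomes held.
2) If the mate $h'$ of $h$ is the other head, the edge $hh'$ is appended, which closes $W$. Both ends die and $\{h,h'\}$ becomes held.
3) Otherwise $h'\notin X$, because held units are complete. The prover asks $h'$, appends $hh'$, and holds $\{h,h'\}$. If the opponent names a node $l$, then $h'l$ is appended and $l$ is the new head. If he names none, the end dies.

Call a node $b$ *guarded* if it is the base of a tight $H$ and some nonempty subwalk of $W$ inside $E(H)$ connects an occurrence of $b$ to a live end. After each step the prover *releases* every held unit that contains no guarded node. He releases a pair by a join and a single node by a drop.

*Lemma 3:* Under this strategy $W$ is always clean, and $|X|\le4D+2$ before each step.

So the strategy is legal for $k\ge4D+4$. The prover continues until no end is live, or until he has made $N=\lfloor w_{\max}/c\rfloor+3$ steps. He then releases all held units and stops. Each step accounts for at most one ask and one release, so he makes at most $2N\le2w_{\max}/c+6$ moves.

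Every occurrence of an $M^*$-edge on $W$ has now been joined once. Every other edge of $W$, except the initial edge $uv$, was named by the opponent. The score is therefore $w_{uv}+\Delta(W)$ in the edge test and $\Delta(W)$ in the node test. It remains to show that $\Delta(W)>0$.

If no end is live, then $W$ is nonempty and proper, and Lemma 1 applies. Otherwise at most one step killed an end, so $|W|\ge2N-1$. Delete the last edge at each live end. The remaining walk is proper and clean, and has at least $2N-3$ edges. By Lemma 1,

$$
\Delta(W)\ \ge\ c(2N-3)-2w_{\max}\ >\ 0 .
$$

Lemma 2 completes the proof. ■

### D. Proof of Theorem 3

We construct a shallow family to which Theorem 1 applies.

A family of sets is *laminar* if any two members are nested or disjoint. The *children* of a member $S$ are the maximal members properly contained in $S$, together with the remaining single nodes of $S$.

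Let $\mathcal L$ be a laminar family of odd sets, and let $y\in\mathbb R_+^V$ and $z\in\mathbb R_+^{\mathcal L}$. Define the *slack* of an edge and the *value* of the triple by

$$
\sigma_{ij}=y_i+y_j+\sum_{S\ni i,j}z_S-w_{ij},\qquad
\mathrm{val}=\sum_i y_i+\sum_S z_S\frac{|S|-1}{2}.
$$

For every $x\in\mathbb R^E$,

$$
\mathrm{val}-w\cdot x=\sum_e\sigma_ex_e+\sum_iy_i\big(1-x(\delta(i))\big)+\sum_Sz_S\Big(\frac{|S|-1}{2}-x(E[S])\Big).\tag{5}
$$

In particular, $\sigma\ge0$ implies $\mathrm{val}\ge\mu$. We call $(\mathcal L,y,z)$ a *certificate* if $\sigma\ge0$, $\mathrm{val}=\mu$, and the children of each member are joined into one odd cycle by edges of zero slack.

For integer weights, Edmonds' algorithm ends with a certificate in which $2y$ and $z$ are integral [2], [21]. (Its dual steps are multiples of $\frac12$, and $z$ moves by twice the step.) Write $\mathcal L^+=\{S\in\mathcal L:z_S>0\}$.

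*Lemma 4:* For integer weights there is a certificate in which each node lies in at most $\min\{2\Gamma,w_{\max}\}$ members of $\mathcal L^+$.

If $\Gamma=0$, the same conclusion holds for real weights. Take $\mathcal L=\emptyset$, and let $y$ be an optimal dual solution of the basic LP.

By (5), the relaxation $\mathsf{LP}(\mathcal L^+)$ has value $\mu$. It may still have fractional optima, and the next lemma removes them.

*Lemma 5:* Suppose that the maximum weight matching is unique, and fix a certificate. There is a family $\mathcal A$ of odd sets, with each node in at most $\log_2n$ of them, such that $\mathsf{LP}(\mathcal L^+\cup\mathcal A)$ has no fractional optima.

The depth of $\mathcal L^+\cup\mathcal A$ is at most $\min\{2\Gamma,w_{\max}\}+\log_2n$, so Theorem 1 applies. ■

### E. Proof of Theorem 4

We use a classical family of graphs with a unique perfect matching; see [17]. Let $G_1$ be a single edge. To form $G_{h+1}$, take two copies of $G_h$, add to each copy a new node adjacent to all its nodes, and connect the two new nodes.

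The last edge is a bridge with odd sides, so it lies in every perfect matching. By induction, $G_h$ has a unique perfect matching, $n=2^{h+1}-2$ nodes and minimum degree $h$. With unit weights, $\Gamma=0$.

Let $h\ge2$ and $k\le h+1=\log_2(n+2)$. We claim that $a^t(X)\le|X|/2$ for all $t$. Drop and Join clearly preserve this bound. In Ask we have $|X|\le h-1$, so $j$ has a neighbor outside $X$, and the term is at most $(|X|+2)/2-1$.

Hence no edge ever has estimate $0$. Since all degrees are at least two, no edge has estimate $1$ either. ■

### F. Proof of Theorem 5

For each odd set $S$ with $|S|\ge3$, choose a perfect matching $M_S$ with exactly one edge leaving $S$. Put

$$
w^S=n^2\,\mathbf 1_{E[S]}+\mathbf 1_{M_S}.
$$

Let $x^*=\mathbf 1_{M_S}$, and let $x$ be feasible for $\mathsf{LP}(\{S\})$. The blossom inequality and the bound $x(E)\le n/2$ give

$$
w^S\cdot(x^*-x)\ \ge\ n/2-x(M_S)\ \ge\ \tfrac12\|x^*-x\|_1 .
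$$

Thus Theorem 1 applies with $D=1$ and $c\ge\frac12$. This proves part 1.

For part 2, let $Q'$ be the intersection of $Q$ with the feasible region of the basic LP. This adds $O(n^2)$ inequalities. Every $x\in Q'$ satisfies $n^2x(E[S])\le n^2(|S|-1)/2+n/2$, and hence

$$
x(E[S])\le\Big(1+\frac1{2n}\Big)\frac{|S|-1}{2}.
$$

So the matching polytope $P$ satisfies $P\subseteq Q'\subseteq(1+\frac1{2n})P$. Every polytope between $P$ and $(1+\epsilon)P$ has extension complexity $2^{\Omega(\min\{n,1/\epsilon\})}$; see [18, Cor. 4.2] and [19]. Part 2 follows. ■

## VI. Protocol Simplification

The sets used by $\mathsf{MP}(k)$ may contain nodes that are far apart. For small blossoms a local scheme suffices, although we do not claim Theorem 2 for it. Fix an odd number $\ell\ge3$, and let $\mathcal B_\ell$ consist of all odd sets with between $3$ and $\ell$ nodes.

Messages are now indexed by simple paths $P=(p_1,\dots,p_m)$ with $2\le m\le\ell$. For $l\in N(p_m)\setminus P$, let $P\cdot l$ be the path obtained by appending $l$ and, if $m=\ell$, discarding $p_1$. Let $\bar P$ be the reverse of $P$.

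**Path Max-Product**

- **(INIT)** Set $q^0(P)=0$ for all $P$.
- **(ITER)** With an empty maximum equal to zero, compute
$$
q^{t+1}(P)=\max_{l\in N(p_m)\setminus P}\big(w_{p_ml}-q^t(P\cdot l)\big)_+ .
$$
- **(ESTIM)** Let $t\ge1$. If $m=\ell$, put $J^t(P)=q^{t-1}(P)-q^t(\bar P)$. If $m<\ell$, let $J^t(P)$ be the largest of
  - $(-1)^m q^t(\bar P)$;
  - $w_{p_ml}-J^t(P\cdot l)$, for $l\in N(p_m)\setminus P$;
  - $w_{p_mp_1}$, if $m\ge4$ is even and $p_mp_1\in E$.

  Orient each edge $uv$ arbitrarily. Its estimate is $1$, $0$ or "?" according as $w_{uv}-J^t(u,v)$ is positive, negative or zero.

For $\ell=2$, the rule (ITER) would be exactly (2). Node $p_m$ computes $q^{t+1}(P)$ from the messages of its neighbors. For bounded degree and fixed $\ell$ there are $O(n)$ messages. The new ingredient is (ESTIM), which makes the two halves of the computation tree share their memory across the root.

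*Theorem 6:* If $\mathsf{LP}(\mathcal B_\ell)$ has no fractional optima, then path max-product gives the maximum weight matching for all $t>2w_{\max}/c$.

*Theorem 7:* Let $\ell=3$, let $x$ be any optimum of $\mathsf{LP}(\mathcal B_3)$, and let $t\ge1$.

1) If $x_e>0$ and $t$ is even, the estimate of $e$ is $1$ or "?".
2) If $x_e<1$ and $t$ is odd, the estimate of $e$ is $0$ or "?".

Hence, for $\ell=3$, the estimates settle on a matching if and only if $\mathsf{LP}(\mathcal B_3)$ has no fractional optima.

Both proofs use the following game, whose value for player In is $w_{uv}-J^t(u,v)$ by backward induction.

- Player In owns the edge $uv$. Players Out and In extend it to a walk in turn, first at the $v$-end and then at the $u$-end. Out moves first at each end.
- A new node must differ from the last $\ell$ nodes at its end. A player may instead pass, which finishes that end.
- The $v$-end is cut off after $t+\ell-3$ new edges, and the $u$-end after $t$.
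- While play is at the $v$-end and the walk has fewer than $\ell$ nodes, Out may finish the whole game by closing an even cycle at $u$.
- Each player's payoff is the weight of his edges minus the weight of the other's edges.

Unless Out closes a cycle, the final walk has no closed subwalk with at most $\ell$ edges.

*Proof of Theorem 6:* Let the *defender* be In if $uv\in M^*$, and Out otherwise. He moves along $M^*$ from matched nodes and passes at unmatched ones. Note that $t\ge3$, since $c\le w_{\max}$.

We check that this strategy is legal. Suppose that he is at $p$ and that the mate $p'$ is among the last $\ell$ nodes. If this occurrence of $p'$ had its $M^*$-edge on the walk, then $p$ would occur twice within $\ell$ edges. So it does not, and it must be the other end of the walk. There are two cases.

- If play is at the $v$-end, then $p'=u$ and the defender is Out. The walk has an even number of nodes, at least $4$ and less than $\ell$. He closes the cycle.
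- If play is at the $u$-end, then the $v$-end must have been cut off. It is then at least $t+\ell-2\ge\ell$ edges away, a contradiction.

The final walk $W$ is alternating, and the defender's payoff is $\Delta(W)$. A closed subwalk inside a blossom with at most $\ell$ nodes contains a closed subwalk with at most $\ell$ edges. So $W$ is clean if it is open. If $W$ is a simple alternating cycle, it contains the $M^*$-edge at each of its nodes, and is again clean.

If $W$ is proper, then $\Delta(W)>0$ by Lemma 1. Otherwise some end was cut off, and deleting at most two end edges leaves a proper walk with at least $t$ edges. Then $\Delta(W)\ge ct-2w_{\max}>0$. ■

*Proof of Theorem 7:* We may assume that $x$ is an extreme point. The inequalities for triples that are not triangles are redundant. By [20], the support of $x$ is therefore a node-disjoint union of edges of value $1$ and of odd cycles, of length at least five, with value $\frac12$.

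Let the defender be In in part 1 and Out in part 2. After an opposing edge from $q$ to $p$, he passes if $p$ meets no support edge. Otherwise he takes an available support edge at $p$, preferring one that leads to a support neighbor of $q$. In part 2 the root counts as an opposing edge at both ends.

Such an edge is always available. The only blocked nodes are $q$ and its predecessor on the walk, if any, and these two are joined by a support edge. They cannot be the two cycle neighbors of $p$, because the support has no triangle. Nor can either be joined to $p$ by an edge of value $1$. At the root this uses $x_e<1$.

The parity of $t$ ensures that a cutoff never prevents the defender's reply. Perturb $x$ by $+\epsilon$ for each opposing edge of the final walk, and by $-\epsilon$ for each of the defender's edges. For small $\epsilon$, nonnegativity and the node constraints are preserved.

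Now let $qp$ be an opposing edge in a triangle $\{q,p,r\}$ of total value $1$. Read the root as played from $u$ to $v$. We claim that an adjacent edge of the walk lies in the same triangle. The value $x_{qp}=1$ is impossible, so there are two cases.

- If $x_{qp}=\frac12$, one of $qr$ and $pr$ also has value $\frac12$. It is the only other support edge at the shared node, so the defender uses it.
- If $x_{qp}=0$, either one of $qr$ and $pr$ has value $1$ and is used, or both have value $\frac12$. In the latter case the defender has just played $rq$, or else he prefers $pr$.

The walk never uses three consecutive edges of a triangle, so this pairing is one-to-one. The perturbed point is thus feasible. Since $x$ is optimal, the defender's payoff is nonnegative. ■

*Example 2 (No Converse for $\ell\ge5$):* Take a ladder with rungs $a_ib_i$ for $1\le i\le m$, and add a node adjacent to $a_1$ and $b_1$. Give the rungs weight $1+\eta$, where $0<\eta<1/(2m)$, and give all other edges weight $1$. The rungs form the unique optimal matching.

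The point with value $\frac12$ on the outer cycle has larger weight. It satisfies every blossom inequality on fewer than $2m+1$ nodes. So $\mathsf{LP}(\mathcal B_\ell)$ is not even tight when $\ell<2m+1$.

However, an alternating walk cannot reverse its direction along the ladder without closing a triangle or a 4-cycle, unless it has only three edges. Every play against the defender of Theorem 6 is therefore a simple path or cycle. For $t\ge n$ no end is cut off, and uniqueness of the optimal matching gives $\Delta(W)>0$. Path max-product with any $\ell\ge5$ thus solves these instances for all $m$. ■

## Appendix

*Proof of Lemma 1:* Obtain $x$ from $x^*$ by subtracting $\epsilon$ for each occurrence on $W$ of an edge of $M^*$, and adding $\epsilon$ for each occurrence of any other edge. Then

$$
\|x^*-x\|_1=\epsilon|W|,\qquad w\cdot(x^*-x)=\epsilon\Delta(W).
$$

By (1), it suffices to show that $x$ is feasible for small $\epsilon>0$.

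Nonnegativity is clear. The changes cancel at each passage through a node. At an end, the load either decreases or is added to an unmatched node.

It remains to consider a tight $H$. If $W$ is closed and lies entirely in $E(H)$, then $x(E(H))$ is unchanged. Otherwise consider the maximal runs of $W$ inside $E(H)$. A run increases $x(E(H))$ only if its first and last edges are both outside $M^*$. At each end node of such a run, either $W$ continues along an edge of $M^*\setminus E(H)$, or $W$ ends and the node is unmatched. In both cases the node is the base of $H$. This is impossible because $W$ is clean. ■

*Proof of Lemma 3:* We first show that every guarded node lies in $X$. A node that is guarded after a step was either guarded before it, or is one of $h,h',l$. In both cases it is in $X$ before the releases, and the releases remove no guarded node.

*Cleanness.* Suppose that a step completes a subwalk inside $E(H)$ from the base $b$ to itself. No edge of $E(H)$ at $b$ is in $M^*$.

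If the step does not close $W$, the subwalk ends with $h,h',l$, where $l=b$, and it begins before $h$. Then $b$ was guarded before the step. So $b\in X$, and the opponent could not have named it.

If the step closes $W$, the subwalk passes through the closing edge. Before the step, $W$ therefore had an initial segment from $u$ to $b$ and a final segment from $b$ to $h$, both nonempty and inside $E(H)$. At each interior occurrence of $b$, one adjacent edge of $W$ is in $M^*$ and hence outside $E(H)$. So the second occurrence of $b$ lies strictly after the first. The end at $u$ has been live and stationary throughout, so $b$ has been guarded since its first occurrence. But a new occurrence arises only when a node is added to $X$. This is a contradiction.

*Size.* Fix a live end. Every blossom that guards a node through this end contains the last edge at this end. At most $d$ of these blossoms have more than $2s+1$ nodes, and they account for at most $d$ units.

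The subwalks belonging to the smaller blossoms are nested. Their bases all lie on the longest one, and hence in a single tight blossom with at most $2s+1$ nodes. That blossom meets at most $s+1$ units. One of them contains the head and is not held.

So each live end accounts for at most $s+d\le D$ held units. There are at most two live ends, and $|X|\le4D+2$. ■

The remaining two proofs use two constructions. Let $T$ be a member of a certificate.

*(a) For each $v\in T$ there is a matching $M(T,v)$ of zero-slack edges that covers exactly $T-v$ and has $(|S|-1)/2$ edges in every member $S\subseteq T$.* Pair the children not containing $v$ along the odd cycle, and recurse inside each child.

*(b) Let $T=S_1\supset\dots\supset S_r$, where each set is a child of the preceding one and $S_r$ is minimal. There is a fractional perfect matching $F_T$ of $T$, on zero-slack edges, with mass $|S|/2$ inside each set $S$ of the chain and mass $(|S|-1)/2$ inside every other member $S\subseteq T$.* Put $\frac12$ on the cycle of $S_r$. For $j<r$, pair the children of $S_j$ other than $S_{j+1}$ along the cycle, and complete them by (a).

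*Proof of Lemma 4:* Among certificates with $2y$ and $z$ integral, choose one that minimizes $\sum_Sz_S$. By deleting members, we may assume that every maximal member has $z\ge1$.

Consider a chain as in (b) that starts at a maximal member $S$, and let $Z$ be the sum of $z$ along it. It suffices to show that $Z\le\min\{2\Gamma,w_{\max}\}$. A zero-slack edge inside the smallest set shows that $Z\le w_{\max}$. Suppose that $Z>2\Gamma$.

Form $\hat G$ by contracting the maximal members and keeping only the zero-slack edges. Let $U$ be the set of uncontracted nodes with $y_i>0$. We claim that no fractional matching $\hat x$ of $\hat G-S$ saturates $U$.

Suppose that one does. Extend it to $G$ by placing

$$
\sum_{vv'\in\delta(T),\,v\in T}\hat x_{vv'}\,\mathbf 1_{M(T,v)}+\big(1-\hat x(\delta(T))\big)F_T
$$

inside each maximal member $T$, using our chain for $F_S$. The result $x$ is feasible for the basic LP, uses only zero-slack edges, and saturates all nodes with $y_i>0$. It has mass at least $(|T|-1)/2$ inside every member $T$, and exceeds this by $\frac12$ on our chain. By (5), $w\cdot x\ge\mu+Z/2>\mu+\Gamma$, which is impossible.

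It follows that some independent set $I\subseteq U$ has fewer than $|I|$ neighbors in $\hat G-S$. To see this, suppose not. Then every $A\subseteq U$ has at least $|A|$ neighbors, as one sees by treating the isolated nodes of $A$ separately. Hall's theorem gives matchings of the bipartite double cover that saturate either copy of $U$. By the Mendelsohn–Dulmage theorem [17], one matching saturates both copies. Projecting it with weight $\frac12$ gives a fractional matching that saturates $U$, contrary to the claim.

The ends of a zero-slack edge have the same value of $y$ modulo $1$, and hence so do all nodes of a member. The two residue classes in $I$ thus have disjoint neighborhoods. We may therefore assume that $y$ is constant modulo $1$ on $I$.

Let $B$ be the set of neighbors of $I$ in $\hat G$, so that $|B-S|<|I|$. Make the following changes.

- Lower $y$ by $\frac12$ on $I$.
- Raise $y$ by $\frac12$ on every node of $G$ represented in $B$.
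- Lower $z_T$ by $1$ for each contracted set $T\in B$.

All variables stay nonnegative. The slacks inside members, and between $I$ and $B$, do not change. Any other edge with one end in $I$ had slack at least $\frac12$. An edge with both ends in $I$ had positive integer slack. So $\sigma\ge0$ still holds.

The value changes by $(|B|-|I|)/2\le0$, and it cannot fall below $\mu$. Hence $|B|=|I|$, which forces $S\in B$. We have obtained a certificate with smaller $\sum z_S$, a contradiction. ■

*Proof of Lemma 5:* Let $M^*$ be the maximum weight matching. We first pass to perfect matchings.

Form $\tilde G$ from two copies of the zero-slack subgraph of $G$, joining the two copies of each node with $y_i=0$ by a *vertical* edge. Let $\tilde{\mathcal L}$ consist of both copies of each member of $\mathcal L^+$. Let $\tilde M$ consist of both copies of $M^*$ and the vertical edges at unmatched nodes. By (5) and the uniqueness of $M^*$:

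$(*)$ $\tilde M$ is the only perfect matching of $\tilde G$ with exactly one edge leaving each member of $\tilde{\mathcal L}$.

Whatever $\mathcal A$ is, an optimum $x$ of $\mathsf{LP}(\mathcal L^+\cup\mathcal A)$ makes every term on the right of (5) vanish. Copy $x$ to both halves of $\tilde G$, and put $1-x(\delta(i))$ on the vertical edges. The result $\tilde x$ is a fractional perfect matching. It is invariant under exchanging the halves, and $\tilde x(\delta(T))=1$ for all $T\in\tilde{\mathcal L}$. We choose $\mathcal A$ so as to force $\tilde x=1$ on the edges of $\tilde M$, one after another.

*The remaining graph.* Suppose that a symmetric set of edges of $\tilde M$ has been forced, and let $R$ be the set of nodes they do not cover. The *blocks* are the maximal members of $\tilde{\mathcal L}$ contained in $R$, and the remaining single nodes of $R$.

We will only force edges that join two blocks. Hence, if a member $T$ is not contained in $R$, the edge of $\tilde M$ leaving $T$ has been forced. It follows that $\tilde x=0$ on the rest of $\delta(T)$.

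Let $K$ be the multigraph on the blocks formed by those edges of $\tilde G$ that join two blocks and leave no such $T$. Every edge that leaves a block and is not in $K$ has $\tilde x=0$.

The matching $\tilde M$ induces a perfect matching of $K$. Conversely, any perfect matching of $K$ extends, by (a) and the forced edges, to a matching of the kind described in $(*)$. So $K$ has a unique perfect matching.

*Forcing an edge.* Kotzig's theorem [17] states that a connected graph with a unique perfect matching has a bridge in that matching. Apply it to a component $C$ of $K$ that meets the first half, and let $f$ be the bridge. Each side of $f$ contains an odd number of blocks, and hence an odd number of nodes. We select a side $A$ that lies in the first half.

- If $C$ lies in the first half, let $A$ be a side with at most half of the nodes of $C$.
- Otherwise $C$ contains a vertical edge. It is then symmetric, and each of its two halves is connected. By symmetry we may assume that $f$ is vertical or lies in the first half. The second half of $C$ then lies on one side of $f$. Let $A$ be the other side.

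Add $A$ to $\mathcal A$, unless it is a single node. In either case $\tilde x(E[A])\le(|A|-1)/2$, so $\tilde x(\delta(A))\ge1$. The only edge leaving $A$ that can carry mass is $f$. Hence $\tilde x_f=1$, and the same holds for the mirror image of $f$. Repeat until all of $\tilde M$ is forced. Then $x$ is the indicator of $M^*$.

*Depth.* Once $f$ is forced, every later component that meets $A$ lies inside $A$, and hence in the first half. So each successive member of $\mathcal A$ containing a given node has at most half the size of the previous one. These sizes lie between $3$ and $n$. Hence each node lies in at most $\log_2n$ members of $\mathcal A$. ■
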